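# Optimal Rates of Convergence for Monte Carlo Sampling with Adaptation

Claude

*Autonomous unpublished manuscript*

## Summary

This article determines how fast an adaptive sampler can converge to a target known up to its normalizing constant. The sampler returns one point, evaluates the target at most $N$ times, and is judged by its total variation error as $N\to\infty$. Other computation is not counted. Let $w$ be the density of the target with respect to an initial non-atomic proposal, and let $\lambda^*$ be the supremum of those $\lambda$ for which $e^{\lambda w}$ is integrable under the proposal. We construct samplers that need no information about the target and whose error exponent, on every fixed target, is at least any prescribed fraction (below one) of $\lambda^*$. In particular, they converge faster than every geometric rate whenever $w$ is bounded, without any smoothness. No sampler can guarantee an exponent above $\lambda^*$ on all targets with a given distribution of weights. In fixed dimension $d$, we also show that the $N$th root of the minimax error over an $s$-Hölder ball of log-densities has exact order $N^{-s/d}$. Over a ball of periodic analytic log-densities the minimax error is $\exp\{-\Theta(N^{1+1/d})\}$.

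Key Words: Adaptive method; Independence sampler; Lower bound; Normalizing constant; Rate of convergence; Rejection sampling.

## 1 Introduction

Many Monte Carlo methods turn draws from a proposal $\psi$ into draws from a target $\pi$ by evaluating the weight $w=d\pi/d\psi$ up to a constant. Their speed is governed by $w^*=\operatorname{ess\,sup}w$. The Metropolis-Hastings independence sampler (MHIS) converges at the rate $1-1/w^*$, and is not geometrically ergodic if $w^*=\infty$ (Liu, 1996; Mengersen and Tweedie, 1996).

Sahu and Zhigljavsky (2003) introduced the self regenerative (SR) algorithm and measured its convergence per evaluation of the target. Their bound on the rate is $\{\kappa w^*/(1+\kappa w^*)\}^\kappa$, where $\kappa$ is a tuning constant. Since tuning cannot remove the effect of $w^*$, they adapted the proposal at *trouble points*, where it fits the target badly. Their theory limits the harm that this adaptation can do. It leaves open how much adaptation can gain, and that is the question answered here.

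Without adaptation the limits are well understood. Block and Polyanskiy (2023) showed that rejection sampling is nearly minimax among rules that return one of $N$ independent proposals. The minimax error of such rules under a bound $w^*$ is $(1-1/w^*)^N$; see Shin *et al.* (2026), and Kurennoy *et al.* (2026) for the worst-case optimality of the MHIS exponent. The importance Markov chain of Andral *et al.* (2024), which extends the SR, is geometrically ergodic if $w$ has an exponential moment (Bertholom *et al.*, 2026). That result counts iterations, each of which makes a random number of evaluations.

Existing gains from adaptation come from making the proposal uniformly close to the target; see Gilks and Wild (1992), Chauveau and Vandekerkhove (2002), Holden *et al.* (2009) and Achddou *et al.* (2019). This requires smoothness or shape restrictions. For smooth log-densities, Holzmüller and Bach (2025) obtained errors decreasing faster than geometrically, by fitting an envelope and then using rejection sampling. We know of no matching lower bound.

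We show that uniform approximation is unnecessary. With adaptation the best rate is $e^{-\lambda^*}$, where $\lambda^*$ is the exponential tail index of the weights, in the sense made precise in Corollary 1. This rate is zero for every target with $w^*<\infty$, and for many on which the MHIS is not even geometrically ergodic. We then find the speed of convergence under Hölder and analytic smoothness. In the Hölder case, adapting at every rejected point is optimal up to a constant factor per evaluation. All lower bounds apply to arbitrary adaptive algorithms, Markovian or not.

Section 2 gives the setting and the algorithm. Section 3 contains the results for general targets, and Section 4 those for smooth targets. Examples and closing remarks follow in Sections 5 and 6. The proofs are collected in the Appendix.

## 2 The Adaptive Algorithm

### 2.1 Setting

Let $\psi$ be a non-atomic probability measure on a standard Borel space $\mathbb E$. A *target* is $\pi=w\psi$, where $w:\mathbb E\to[0,\infty)$ is Borel and $\int w\,d\psi=1$. Only $\tilde w=w/c$ can be evaluated, and $c>0$ is unknown. Integrals and $L^1$ norms are with respect to $\psi$.

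A *sampler* is a sequence of measurable randomized procedures. The $N$th procedure evaluates $\tilde w$ at no more than $N$ points, each of which may depend on all earlier answers. It then returns a point $X_N\in\mathbb E$, not necessarily one that it has evaluated. Its error and its rate of convergence are
$$\Delta_N(\tilde w)=\sup_A|Pr(X_N\in A)-\pi(A)|,\qquad \rho(\tilde w)=\limsup_{N\to\infty}\Delta_N(\tilde w)^{1/N}.$$
The MHIS, the SR and the adaptive SR are samplers in this sense when stopped after $N$ evaluations. We put
$$\lambda^*=\sup\Big\{\lambda\ge0:\int e^{\lambda w}<\infty\Big\}\in[0,\infty].\tag{1}$$

The space $(\mathbb E,\psi)$ is isomorphic to $[0,1)$, and also to $[0,1)^2$, with Lebesgue measure (Kechris, 1995, Theorem 17.41). We describe the algorithm on $[0,1)$. In practice, if proposals are generated as $\Phi(U)$ with $U$ uniform, one runs it on $\tilde w\circ\Phi$ and applies $\Phi$ to the output.

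### 2.2 Description

Fix $0<\epsilon<1/6$. Let $n=\lfloor\epsilon N\rfloor$ and $M=N-5n$, and suppose $n\ge1$, so that $M>n$. Divide $[0,1)$ into equal cells $I_1,\dots,I_n$.

For a vector $y$, let $e_k(y)$ be the average of all products of $k$ coordinates with distinct indices, with $e_0=1$. Let $y_{-i}$ be $y$ without its $i$th coordinate.

**Algorithm 1:**

STEP I: For each $j$, draw $U_j$ uniformly on $I_j$ and set $v_j=\tilde w(U_j)$. Let $\bar v$ be the average of the $v_j$.

STEP II: Evaluate $\tilde w$ at $k_j=\lceil v_j/\bar v\rceil$ further uniform points of $I_j$, with $k_j=0$ if $\bar v=0$. On $I_j$, let $g$ equal the smallest of the $k_j+1$ values found there. Set $z=\int g$. If $z=0$, return $U_1$.

STEP III: Independently draw $Y_1,\dots,Y_n$ from the density $g/z$ and $Z_1,\dots,Z_M$ from $\psi$. Set
$$b_j=\Big(1-\frac{\tilde w(Y_j)}{g(Y_j)}\Big)_+,\qquad y_i=\frac{\{\tilde w(Z_i)-g(Z_i)\}_+}{z}.$$

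STEP IV: If
$$\sum_j b_j\le \epsilon^3n/2\quad\text{and}\quad\sum_i y_i\le(1-\epsilon)(M-1),\tag{2}$$
select at most one index, taking $i$ with probability
$$p_i=\frac{y_i}{M}\sum_{j+k\le n}(-1)^k\binom{j+k}{k}e_j(b)\,e_k(y_{-i}).\tag{3}$$
If $i$ is selected, return $Z_i$.

STEP V: If nothing has been returned, repeat the following at most $n$ times: draw a new $Y$ from $g/z$ and return it with probability $\min\{1,\tilde w(Y)/g(Y)\}$. If every attempt fails, return $U_1$.

Steps I and II use at most $3n$ evaluations, so the total is at most $N$. Multiplying $\tilde w$ by a constant does not change the output.

The algorithm splits $\tilde w$ into $\min(\tilde w,g)$ and the excess $(\tilde w-g)_+$. Step V samples the first part and seldom rejects. The excess lies on trouble points that the histogram $g$ has missed. These are not repaired: Step IV gives them the right probability directly.

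That probability involves the reciprocal of the normalizing constant. The sum in (3) is an unbiased estimate of a truncated geometric series for it. Series estimates of reciprocals are familiar (Booth, 2007; Lyne *et al.*, 2015). Here the estimate must also yield valid probabilities, as in a Bernoulli factory (Keane and O'Brien, 1994), and Step II and condition (2) serve that purpose.

## 3 Analysis

### 3.1 Basic Properties

**Lemma 1** *Under (2), $p_i\ge0$ for all $i$ and $\sum_ip_i\le1$.*

Step I is stratified sampling (Haber, 1966). On its own it can mistake a narrow spike for a heavy cell. Step II therefore checks each cell in proportion to the mass claimed for it, which makes a poor histogram very unlikely.

**Lemma 2** *If $\lambda^*>0$, then for every $\delta>0$,*
$$Pr\big(\|cg-w\|_1>\delta\big)^{1/n}\to0\quad\text{as }n\to\infty.$$

### 3.2 Rate of Convergence

**Theorem 1** *For every target, Algorithm 1 satisfies*
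$$\rho(\tilde w)\le\exp\{-(1-6\epsilon)\lambda^*\}.$$
*In particular $\rho(\tilde w)=0$ if $w$ is bounded, and more generally if $\lambda^*=\infty$.*

No rule that returns one of $N$ independent draws from $\psi$ has this property. If $w$ takes only the values $0$ and $w^*$, all the draws miss the target with probability $(1-1/w^*)^N$.

### 3.3 Lower Bounds

The *weight distribution* of a target is the law of $w(Z)$ when $Z\sim\psi$. It determines $w^*$ and $\lambda^*$. A lower bound cannot concern a single target, since a sampler may be designed for it. We therefore fix the weight distribution and leave the locations of the weights free.

**Theorem 2** *Let $F$ be a distribution on $[0,\infty)$ with mean one and $\lambda^*<\infty$. For every sampler and every $\delta\in(0,1)$ there is a target with weight distribution $F$ such that*
$$\rho(w)\ge\exp\{-\lambda^*/(1-\delta)\}.$$

The target in Theorem 2 does not depend on $N$, and has $c=1$. The two theorems together give the optimal rate.

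**Corollary 1** *For every distribution $F$ on $[0,\infty)$ with mean one,*
$$\inf_{\text{samplers}}\ \sup_{\text{targets with weight distribution }F}\rho=e^{-\lambda^*}.$$
*Algorithm 1 approaches the infimum as $\epsilon\to0$, without knowledge of $F$ or $c$.*

When $\lambda^*=\infty$, the next question is how much faster than geometric the convergence can be. Our lower bounds here come from the unknown normalizing constant, through the following lemma.

**Lemma 3** *Let $n=N+1$, let $f\ge0$ have $0<z=\int f<\infty$, and let $\xi=(\xi_1,\dots,\xi_n)^T$ and $\varphi$ be real Borel functions satisfying*
$$|\xi|^2\le f/2,\qquad|\varphi|\le1,\qquad\int\xi\xi^T=\tau I,\qquad\int\varphi\,\xi\xi^T=0.$$
*For every sampler there is an orthogonal matrix $O$ such that*
$$\Delta_N(f+\xi^TO\xi)\ge\frac{|\int\varphi f|}{2z}\Big(\frac\tau z\Big)^{n}.\tag{4}$$
*If at most one $\xi_i$ is non-zero at each point, then $O$ can be taken diagonal and the right hand side can be multiplied by $n!$.*

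The diagonal case rests on the parity argument of query complexity (see Beals *et al.*, 2001). The general case replaces parity by the determinant, and uses rotational invariance as in lower bounds for matrix-vector queries (Sun *et al.*, 2021). It applies to analytic densities, for which disjoint bumps do not exist.

A first consequence is that the conclusion $\rho=0$ cannot be strengthened, even for continuous weights bounded above and below.

**Theorem 3** *Let $\psi$ be uniform on $[0,1)$ and let $L_N\to\infty$. For every sampler there is a continuous $\tilde w$ with $1/2\le\tilde w\le3/2$ such that $\Delta_N(\tilde w)\ge e^{-NL_N}$ for infinitely many $N$.*

## 4 Smoothness and Adaptation

### 4.1 Adapting at Every Rejected Point

Let $\psi$ be uniform on $[0,1]^d$, and fix $s,B>0$. Let $\mathcal H$ be the closed ball of radius $B$ in the Hölder space $C^s$. Its norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order. Suppose it is known that $\log\tilde w\in\mathcal H$.

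The following is the adaptive rejection scheme of Gilks and Wild (1992), with the smallest envelope that $\mathcal H$ permits. Every rejected point is treated as a trouble point. Start with $k=1$.

**Algorithm 2:**

STEP I: Set $u_k(x)=\max\{h(x):h\in\mathcal H,\ h(Z_j)=\log\tilde w(Z_j)\text{ for all }j<k\}$.

STEP II: Draw $Z_k$ from the density proportional to $e^{u_k}$. Return it with probability $\tilde w(Z_k)e^{-u_k(Z_k)}$.

STEP III: If $k=N$, return $Z_N$. Otherwise increase $k$ by one and go to Step I.

The maximum is attained and measurable, since $\mathcal H$ is compact in the uniform norm.

The difficulty is that the points $Z_k$ may be badly placed for interpolation, for instance close to a hypersurface. Such configurations have probability $e^{-O(N)}$, which is far too large to ignore. We need a bound that holds for every configuration.

**Lemma 4** *Let $\mathcal G$ be bounded in $C^s([0,1]^d)$. There is a constant $C$ with the following property. If $x_1,\dots,x_N\in[0,1]^d$ and $h_1,\dots,h_N\in\mathcal G$ satisfy $h_k(x_j)=0$ for all $j<k$, then*
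$$\#\{k:|h_k(x_k)|>t\}\le Ct^{-d/s}\quad\text{for all }t>0.\tag{5}$$

This count is a noiseless version of the eluder dimension of Russo and Van Roy (2013). What matters here is that (5) has no logarithmic factor.

### 4.2 Theoretical Results

For a class $\mathcal F$ of log-densities, define the minimax error
$$\Delta_N^*(\mathcal F)=\inf_{\text{samplers}}\ \sup_{\log\tilde w\in\mathcal F}\Delta_N(\tilde w).$$

**Theorem 4** *There are $c_1,c_2>0$, depending only on $s$, $d$ and $B$, such that for all $N\ge1$,*
$$\big(c_1N^{-s/d}\big)^N\le\Delta_N^*(\mathcal H)\le\big(c_2N^{-s/d}\big)^N.$$
*Algorithm 2 attains the upper bound.*

For comparison, spending $m$ evaluations on a fixed envelope and the rest on rejection sampling gives the bound $(Cm^{-s/d})^{N-m}$. For the best $m$, its $N$th root has order $(N/\log N)^{-s/d}$. Algorithm 2 avoids this loss because each evaluation both tests a candidate and improves the proposal.

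Next let $\psi$ be uniform on the torus $\mathbb T^d$, with angular coordinates. For $a,B>0$, let $\mathcal A$ consist of the real functions on $\mathbb T^d$ that extend holomorphically to $\{\max_l|\operatorname{Im}x_l|<a\}$ with modulus at most $B$.

**Theorem 5** *There are $c_1,c_2>0$, depending only on $a$, $d$ and $B$, such that for all large $N$,*
$$\exp(-c_1N^{1+1/d})\le\Delta_N^*(\mathcal A)\le\exp(-c_2N^{1+1/d}).$$

## 5 Examples

### 5.1 The witch's hat

Let $w$ take two values, the larger on a spike with proposal probability $r$ and target probability $p>r$. The MHIS and the uniform slice sampler both have rate $1-r/p$ (Mira and Tierney, 2002). Algorithm 1 has rate zero, whichever Borel set the spike occupies, and it is not told $r$, $p$ or the set.

### 5.2 Unbounded weights

Take a gamma target with shape $\alpha>1$ and unit scale, and a standard exponential proposal. Then $w(x)=x^{\alpha-1}/\Gamma(\alpha)$ is unbounded, so the MHIS has rate one. Corollary 1 gives the rates in Table 1.

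| Shape | $\lambda^*$ | MHIS rate | Optimal rate |
|---|---|---|---|
| $1<\alpha<2$ | $\infty$ | 1 | 0 |
| $\alpha=2$ | 1 | 1 | $e^{-1}$ |
| $\alpha>2$ | 0 | 1 | 1 |

Table 1: Rates over all targets having the weight distribution of the gamma example.

## 6 Discussion

For a fixed target, adaptation removes $w^*$ from the rate of convergence. Two obstacles remain. A hidden set on which the weight exceeds $N$ is not found often enough, and this produces the exponent $\lambda^*$. The normalizing constant is unknown, and this produces the lower bounds in Theorems 3 to 5.

The results concern the law of one draw under a hard cap on evaluations, rather than the variance of ergodic averages. The value of $N$ at which Theorem 1 takes effect depends on the target and may be very large in high dimensions. We have not identified the sharp constants in Theorems 4 and 5, nor decided whether one sampler can have exponent at least $\lambda^*$ on all targets.

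## Appendix: Theorem Proofs

**Proof of Lemma 1.** Newton's inequalities give $e_{k+1}\le e_1e_k$ for a non-negative vector. Under (2), $e_1(y_{-i})\le1-\epsilon$ and $e_1(b)\le\epsilon^3/2$.

The terms with $j=0$ in the sum in (3) alternate in sign and decrease in size, so their total lies in $[\epsilon,1]$. The other terms have total absolute value at most
$$\sum_{j\ge1}\Big(\frac{\epsilon^3}2\Big)^j\sum_{k\ge0}\binom{j+k}k(1-\epsilon)^k=\sum_{j\ge1}\Big(\frac{\epsilon^3}2\Big)^j\epsilon^{-j-1}\le\epsilon.$$
Thus the sum lies in $[0,1+\epsilon]$, and $\sum_ip_i\le(1+\epsilon)(1-\epsilon)\le1$. □

**Proof of Lemma 2.** By scale invariance take $c=1$. Let $a$ equal, on each cell, the mean of $w$ over that cell. Then $\|a-w\|_1\to0$.

Call $x$ *atypical* if $|w(x)-a(x)|>\delta$. The measure $p$ of the atypical set tends to zero. Call a cell *bad* if the fraction of atypical points in it exceeds $\sqrt p$. The bad cells have total measure at most $\sqrt p$.

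Fix $L>0$ and $0<\lambda<\lambda^*$. Choose successively $K$, $D\ge1$ and $\gamma>0$ such that
$$e^{-\lambda K}\int e^{\lambda w}\le e^{-L},\qquad 8D^{-\delta/K}\le e^{-L},\qquad (D+1)\int_Jw\le\delta\ \text{ whenever }\psi(J)\le2\gamma.$$
Steps I and II make at most $3n$ draws, each uniform on its cell given the earlier ones. Consider three events.

(a) $\bar v\le K$. By the arithmetic-geometric mean inequality, $E e^{\lambda\sum v_j}\le(\int e^{\lambda w})^n$. Hence (a) fails with probability at most $e^{-Ln}$.

(b) At most $\delta n/K$ draws satisfy $w>Da$. Each does so with conditional probability at most $1/D$. A union bound over subsets of the draws shows that (b) fails with probability at most $2^{3n}D^{-\delta n/K}\le e^{-Ln}$.

(c) At most $\gamma n$ draws are atypical points of cells that are not bad. In the same way, (c) fails with probability at most $2^{3n}p^{\gamma n/2}$, which is below $e^{-Ln}$ for large $n$.

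Suppose all three hold and $\sqrt p\le\gamma$. Let $J$ be the union of the cells that are bad or contain an atypical draw. Then $\psi(J)\le2\gamma$, and $|g-a|\le\delta$ outside $J$.

On a cell $I_j$ where $g>Da$, all $k_j$ additional draws are counted in (b), and $g\le v_j\le Kk_j$. Therefore $\int_{\{g>Da\}}g\le\delta$, and
$$\int_J|g-a|\le(D+1)\int_Ja+\int_{\{g>Da\}}g\le2\delta.$$
So $Pr(\|g-w\|_1>4\delta)\le3e^{-Ln}$ for large $n$. Both $\delta$ and $L$ were arbitrary. □

**Proof of Theorem 1.** Assume $\lambda^*>0$, since otherwise there is nothing to prove, and take $c=1$. Fix $0<\lambda<\lambda'<\lambda^*$ and a small $\delta>0$. Condition on an outcome of Steps I and II with $\|g-w\|_1\le\delta$. Put
$$f_0=\min(w,g),\qquad f_1=(w-g)_+,$$
$$\theta=Eb_1=\frac1z\int(g-w)_+,\qquad\eta=Ey_1=\frac1z\int f_1.$$
Then $z\ge1-\delta$, $\theta+\eta\le2\delta$ and $z(1-\theta+\eta)=1$.

*The law of the output.* Define $p_i$ by (3) whether or not (2) holds. By independence, for Borel $A$,
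$$E\sum_ip_i1_A(Z_i)=\frac1z\int_Af_1\cdot\sum_{m=0}^n(\theta-\eta)^m=\{1-(\theta-\eta)^{n+1}\}\int_Af_1.$$
Let $G$ be the event (2), and let $\beta=E(1_{G^c}\sum_i|p_i|)$. Let $\nu(A)$ be the probability that Step IV returns a point of $A$. Then
$$\Big|\nu(A)-\int_Af_1\Big|\le(2\delta)^n+\beta.$$
Step V is entered with probability $1-\nu(\mathbb E)$. It then fails with probability $\theta^n$, and otherwise returns a draw from $\pi_0=f_0\psi/\int f_0$. Since $\pi=f_1\psi+(1-\int f_1)\pi_0$, the conditional error is at most
$$3(2\delta)^n+2\beta.\tag{A.1}$$

*The bound on $\beta$.* Let $t=4\lambda/\epsilon^4$. As $n\ge\epsilon N/2$, we have $t\epsilon^3n/2\ge\lambda N$. The $y_i$ and $b_j$ are non-negative, so
$$1_{G^c}\le e^{-\lambda(1-\epsilon)(M-1)}\exp\Big(\lambda\sum_iy_i+t\sum_jb_j\Big).\tag{A.2}$$
Take $\delta\le1/2$ so small that $\lambda/(1-\delta)\le\lambda'$. Since $y_1\le w(Z_1)/(1-\delta)$ and $b_1\le1$, for every $T>0$,
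$$E(y_1e^{\lambda y_1})\le2\delta e^{\lambda'T}+2\int_{\{w>T\}}we^{\lambda'w},\qquad E(b_1e^{tb_1})\le2\delta e^t.$$
Both expectations are therefore at most a number $\alpha=\alpha(\delta)$, which depends on neither $g$ nor $N$ and tends to zero with $\delta$. Assume $\alpha\le1/3$.

The inequality $e^x\le1+xe^x$ gives $Ee^{\lambda y_1}\le e^{\lambda\alpha}$ and $Ee^{tb_1}\le e^{t\alpha}$. Consequently
$$E\big\{e_{k+1}(y)e^{\lambda\sum y_i}\big\}\le\alpha^{k+1}e^{\lambda\alpha N},\qquad E\big\{e_j(b)e^{t\sum b_l}\big\}\le\alpha^je^{t\alpha N}.$$
Because $M^{-1}\sum_iy_ie_k(y_{-i})=e_{k+1}(y)$,
$$\sum_i|p_i|\le\sum_{j+k\le n}\binom{j+k}ke_j(b)e_{k+1}(y).$$
Combining these bounds with (A.2), and using $\sum_{m\ge0}2^m\alpha^{m+1}\le1$, we obtain
$$\beta\le\exp\{-\lambda(1-\epsilon)(M-1)+\alpha(\lambda+t)N\}.\tag{A.3}$$

*Conclusion.* By Lemma 2, (A.1) and (A.3),
$$\rho\le\max\big[(2\delta)^\epsilon,\ \exp\{-\lambda(1-\epsilon)(1-5\epsilon)+\alpha(\lambda+t)\}\big].$$
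Let $\delta\to0$ and then $\lambda\uparrow\lambda^*$. □

**Proof of Theorem 2.** Work on $[0,1)^2$. We have $\lambda^*=\liminf_{h\to\infty}-h^{-1}\log F((h,\infty))$. Choose $h_k\uparrow\infty$ such that $t_k=F((h_k,\infty))$ is strictly decreasing, $t_1<\delta$, and $-h_k^{-1}\log t_k\to\lambda^*$.

Let $q_0$ be a Borel function on $[0,1)$ whose law is $F$ conditioned on $[0,h_1]$. For $k\ge1$ define $q_k$ likewise from $(h_k,h_{k+1}]$.

Choose disjoint random sets $B_1,B_2,\ldots\subset[0,1)$ as follows. Join the intervals forming the complement of $B_1\cup\dots\cup B_{k-1}$ into a circle, and let $B_k$ be a uniformly rotated arc of length $t_k-t_{k+1}$. The circle has length $1-t_1+t_k$. Given the earlier sets, any fixed point thus lies in $B_k$ with probability at most $(t_k-t_{k+1})/(1-t_1)$.

Let $B_0$ be the remaining set, and put $w(x,y)=q_k(x)$ for $y\in B_k$. This target has weight distribution $F$. The set $T_k=[0,1)\times\bigcup_{l\ge k}B_l$ satisfies $\pi(T_k)\ge h_kt_k$.

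For large $k$ let $N_k=\lfloor(1-\delta)h_k\rfloor-1$. Obtain $w^{(k)}$ from $w$ by substituting $q_0(x)$ on $T_k$. It depends only on $B_1,\dots,B_{k-1}$. Run the $N_k$th procedure on $w^{(k)}$. Unless an evaluation point or the output lies in $T_k$, the run on $w$ with the same randomness is identical and ends outside $T_k$. Averaging over the random sets gives
$$E\,Pr_w(X_{N_k}\in T_k)\le\frac{(N_k+1)t_k}{1-t_1}\le\frac{1-\delta}{1-t_1}h_kt_k.$$
By Fatou's lemma, some realization has $\liminf_kPr_w(X_{N_k}\in T_k)/(h_kt_k)<1$. For this target, $\Delta_{N_k}(w)$ exceeds a fixed positive multiple of $h_kt_k$ for infinitely many $k$. Taking $N_k$th roots completes the proof. □

**Proof of Lemma 3.** Let $O$ be uniform on the orthogonal group or, in the second case, on the diagonal sign matrices. Write $f_O=f+\xi^TO\xi$, which is at least $f/2$, and let $\pi_O$ be its normalization. We first show that
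$$E\{\varphi(X_N)\det O\}=0.\tag{A.4}$$
Fix the internal randomness of the sampler. In the diagonal case each evaluation reveals at most one sign. Some sign remains unread, and it is uniform given all that has been seen.

In the general case, the answer at $x$ is determined by $O\xi(x)$. Apply the Gram-Schmidt process to the successive vectors $\xi(x)$, inserting a new orthogonal direction whenever a step supplies none. This gives orthonormal $v_1,\dots,v_N$, each determined by the images under $O$ of its predecessors, such that $Ov_1,\dots,Ov_N$ determine $X_N$. By induction on $l$, given $Ov_1,\dots,Ov_l$, the matrix $O$ is uniform among the orthogonal matrices with these values. For $l=n-1$ there are two such matrices, and their determinants are opposite. This proves (A.4).

On the other hand, $|\tau\operatorname{tr}O|\le n\tau\le z/2$, and so
$$E\Big(\det O\int\varphi\,d\pi_O\Big)=E\,\frac{\det O\int\varphi f}{z+\tau\operatorname{tr}O}=\frac{\int\varphi f}{z}\sum_{k\ge0}\Big(-\frac\tau z\Big)^k\mu_k,\tag{A.5}$$
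where $\mu_k=E\{(\operatorname{tr}O)^k\det O\}$.

By orthogonality of characters, $\mu_k$ is the multiplicity of the determinant representation in $(\mathbb C^n)^{\otimes k}$. It is therefore non-negative, and the top exterior power gives $\mu_n\ge1$. For sign matrices, direct expansion gives $\mu_n=n!$. Replacing $O$ by $-O$ shows that $\mu_k=0$ unless $k-n$ is even, so the non-zero terms in (A.5) all have the same sign.

The left hand sides of (A.4) and (A.5) differ by at most $2E\Delta_N(f_O)$. Keeping only the term $k=n$ proves the lemma. □

**Proof of Theorem 3.** Start with $f_0=1$ and $a_1=1/2$. Suppose $f_{k-1}$ equals one on $[0,a_k]$ and on $[1/2,1)$, and takes values in $[1/2,3/2]$.

Divide $(a_k/2,a_k)$ into $n=N+1$ equal intervals. Let $\xi_i^2$ be the tent function of height $a_k$ on the $i$th, so that $\tau=a_k^2/(4n)$. Apply Lemma 3 with $\varphi=1_{[1/2,1)}$. It gives $f_k=f_{k-1}+\sum_i\pm\xi_i^2$ with
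$$\Delta_N(f_k)\ge\frac16\Big(\frac{a_k^2}{6e}\Big)^{N+1}.$$
Choose $N=N_k$, larger than its predecessors, so that this is at least $2e^{-N_kL_{N_k}}$.

As $a\to0$, the probability that the $N_k$th procedure run on $f_k$ evaluates a point of $(0,a)$ tends to zero. Changing $f_k$ on $(0,a)$, within $[1/2,3/2]$, changes the target by $O(a)$ in total variation. Hence we can choose $a_{k+1}\le a_k/2$ so that any such change on $(0,a_{k+1})$ alters $\Delta_{N_k}$ by at most $e^{-N_kL_{N_k}}$. The uniform limit of the $f_k$ has the required properties. □

We shall use the following inequality of Brudnyi and Ganzburg (1973).

**Lemma A.1** *If $Q\subset\mathbb R^d$ is a cube, $S\subset Q$ has positive volume, and $p$ is a polynomial of degree at most $q$, then $\sup_Q|p|\le(4d\,|Q|/|S|)^q\sup_S|p|$.*

**Proof of Lemma 4.** Let $\mathcal P$ be the space of polynomials of degree at most $q=\lceil s\rceil$, and let $D$ be its dimension. By Taylor's theorem, after multiplying $\mathcal G$ by a constant, we may assume that every $h\in\mathcal G$ satisfies $|h|\le1$ and
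$$\text{on each cube of side }\ell,\ h\text{ is uniformly within }\ell^s\text{ of some }p\in\mathcal P.\tag{A.6}$$
It suffices to treat $t=(2D+1)R^{-s}$ with $R=1,2,4,\dots$, and to bound the count by $CR^d$. Below, $C$ denotes constants depending only on $s$ and $d$.

Discard the indices not counted in (5). Replace $h_k$ by $R^sh_k(\cdot/R)$ and $x_k$ by $Rx_k$. Now (A.6) holds on $[0,R]^d$, $|h_k|\le R^s$ and $|h_k(x_k)|>2D+1$.

Partition $[0,R]^d$ into unit cubes, called cells. Let $H_k$ be the supremum of $|h_k|$ on the cell of $x_k$. The indices fall into the classes
$$K_\ell=\{k:2\ell^{s+1}<H_k\le2(2\ell)^{s+1}\},\qquad\ell=1,2,4,\dots,R.$$

*Each cell contains at most $C\log(2\ell)$ points indexed by $K_\ell$.* Put $H=2(2\ell)^{s+1}+1$. Let $V\subset\mathcal P$ initially consist of the polynomials bounded by $H$ on the cell. Go through the relevant indices $k$ in increasing order, each time intersecting $V$ with the slab $\{p:|p(x_k)|\le1\}$.

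Just before this intersection, $V$ contains the polynomial $p_k$ that approximates $h_k$ within $1$ on the cell, because $h_k$ vanishes at the earlier points. Moreover $|p_k(x_k)|>2D$.

Use $p(x_k)$ as one coordinate on $\mathcal P$, and let $\sigma$ be the volume of the section of $V$ on which it is zero. As $V$ is convex and symmetric, the Brunn-Minkowski inequality shows that no parallel section is larger. The part of $V$ in the slab thus has volume at most $2\sigma$. But $V$ contains the double cone over the central section with vertices $\pm p_k$, whose volume is at least $2(2D)\sigma/D=4\sigma$.

Each step therefore at least halves the volume of $V$. Since $V$ always contains the polynomials bounded by $1$ on the cell, there are at most $D\log_2H$ steps.

*At most $CR^d\ell^{-1/q}$ cells contain points indexed by $K_\ell$.* Group the cells into blocks of side $\ell$. In a block that contains such points, let $k$ be the largest of their indices. Let $p$ approximate $h_k$ on the block as in (A.6), and let $\|p\|$ be its supremum norm there. Then $\|p\|\ge H_k-\ell^s\ge\ell^{s+1}$.

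At each of the other points, $|p(x_j)|\le\ell^s\le\|p\|/\ell$. Equivalence of norms on $\mathcal P$ and scaling give $|\nabla p|\le C\|p\|/\ell$ on the block. Hence $|p|\le C\|p\|/\ell$ throughout the cells of these points. By Lemma A.1, those cells occupy a fraction at most $C\ell^{-1/q}$ of the block. The cell of $x_k$ adds a fraction $\ell^{-d}\le\ell^{-1/q}$.

The two bounds show that the number of indices is at most
$$CR^d\sum_{\ell=1,2,4,\dots}\ell^{-1/q}\log(2\ell)\le CR^d.\qquad\square$$

**Proof of Theorem 4.** Given the past, a point accepted in Step II of Algorithm 2 has law $\pi$. So the error is at most the probability of $N$ rejections.

The rejection probability at $Z_k$ is at most $u_k(Z_k)-\log\tilde w(Z_k)$. This equals $h_k(Z_k)$ for some $h_k\in2\mathcal H$ that vanishes at $Z_1,\dots,Z_{k-1}$. By Lemma 4, the $j$th largest of these numbers is at most $(C/j)^{s/d}$. For every sequence of proposals, the product of the rejection probabilities is therefore at most $(C^N/N!)^{s/d}$. This gives the upper bound.

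For the lower bound, place $n=N+1$ disjoint cubes, of side $r$ of order $n^{-1/d}$, in the half $\{x_1<1/2\}$ of the unit cube. On the $i$th, let $\xi_i^2$ be $\kappa r^s$ times a rescaled copy of a fixed non-negative smooth bump. For a small constant $\kappa$, independent of $n$, we have $|\xi|^2\le1/2$, and all the functions $\log(1+\sum_i\pm\xi_i^2)$ belong to $\mathcal H$.

Here $\tau\ge c_0n^{-1-s/d}$ for a constant $c_0>0$. Lemma 3, with $f=1$ and $\varphi=1_{\{x_1\ge1/2\}}$, yields
$$\Delta_N^*(\mathcal H)\ge\tfrac14\,n!\,\tau^n\ge\tfrac14\big(c_0e^{-1}n^{-s/d}\big)^{n}.$$
This is at least $(c_1N^{-s/d})^N$ for a suitable $c_1>0$. □

**Proof of Theorem 5.** The Fourier coefficients of $h\in\mathcal A$ are bounded by $Be^{-a\|k\|_1}$. Trigonometric interpolation on a regular grid of at most $N/2$ points therefore gives $\hat h$ with
$$\|\hat h-\log\tilde w\|_\infty\le\delta_N=C\exp(-c_0N^{1/d}),$$
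where $C,c_0>0$ depend only on $a$, $d$ and $B$. Rejection sampling from the envelope $e^{\hat h+\delta_N}$, using the remaining evaluations, fails with probability at most $(2\delta_N)^{\lfloor N/2\rfloor}$. This gives the upper bound.

For the lower bound let $n=N+1$ and $m=\lceil n^{1/d}\rceil$. Take for $\xi_1,\dots,\xi_n$ any $n$ of the functions
$$(2^d\tau)^{1/2}\prod_{l=1}^d\sin(k_lx_l),\qquad k\in\{1,\dots,m\}^d,$$
where
$$\tau=\frac{\min(B,1)}{2^{d+1}n}e^{-2adm}.$$
Then $\int\xi\xi^T=\tau I$. On the complex strip, $|\xi^TO\xi|\le\sum_i|\xi_i|^2\le\min(B,1)/2$. Hence $\log(1+\xi^TO\xi)\in\mathcal A$ for every orthogonal $O$.

Let $\varphi(x)=(4m+1)^{-d}\sum_{\|k\|_\infty\le2m}e^{ik\cdot x}$, which is real and bounded by one. For a trigonometric polynomial $p$ of degree at most $2m$ in each variable, $\int\varphi p=(4m+1)^{-d}p(0)$. Since $\xi(0)=0$, we have $\int\varphi\,\xi\xi^T=0$. Lemma 3 with $f=1$ now gives
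$$\Delta_N^*(\mathcal A)\ge\frac{\tau^n}{2(4m+1)^d}\ge\exp(-c_1N^{1+1/d}).\qquad\square$$
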